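\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nt}{\mathit{not}\ }
\newcommand{\HB}{\mathit{HB}}
\newcommand{\theory}{\mathit{Th}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\ad}{\mathit{ad}}
\newcommand{\com}{\mathit{co}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\sts}{\mathit{sts}}
\newcommand{\ct}[1]{\overline{#1}}
\newcommand{\ctempty}{\overline{\phantom{a}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rf}{\rightsquigarrow}
\newcommand{\nrf}{\not\rightsquigarrow}

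\title{On the Strong Equivalence of Non-flat Assumption-based Argumentation Frameworks and Logic Programs with Negation as Failure in the Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under stable semantics, a rule of assumption-based argumentation (ABA) that derives an assumption acts as a denial constraint, as does negation as failure in the head of a logic program. We determine what such rules mean under other semantics, by characterising when two finite ABA frameworks over the same signature can replace each other in every, possibly non-flat, context. For admissible, preferred, ideal and set-stable semantics, this is the equivalence of two Horn formulas. For complete, well-founded, grounded and semi-stable semantics, it is the equivalence of two other Horn formulas, obtained by contraposition. Strong equivalence is thus P-complete in all these cases, although its analogue for flat ABA is intractable. We then classify all non-trivial semantics that depend only on inclusion and attack between the closed assumption sets not attacked by the empty set. They give rise to exactly three notions of strong equivalence, each P-complete, whereas flat contexts give continuum many. Finally, if part of the language is hidden from the contexts, the problem becomes coNP-complete for stable and set-stable semantics and coNEXP-complete for the seven other semantics named above.
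\end{abstract}

\section{Introduction}
Assumption-based argumentation (ABA)~\cite{BDKT97} and logic programming both describe defeasible reasoning by means of rules, and each can be read in terms of the other. Normal logic programs (LPs) are \emph{flat} ABA frameworks, in which no rule derives an assumption. Rapberger, Ulbricht and Toni~\cite{RUT24} extended this correspondence to \emph{non-flat} frameworks and LPs with negation as failure in the head~\cite{IS98}. They showed that, under stable semantics, a rule deriving an assumption is a denial constraint. For instance, $\nt p\gets q,s$ and $\nt s\gets q,p$ are interchangeable. They argued that in general such a rule says more than a constraint, and left the situation beyond stable semantics open.

In a non-monotonic formalism, the usual way to say what a rule means is to say what it can be replaced with. Two knowledge bases are \emph{strongly equivalent} if they have the same extensions whatever \emph{context} is added to both. For definite programs this is logical equivalence~\cite{Maher88,Sagiv88}. Under stable model semantics it is equivalence in the logic of here-and-there~\cite{LPV01} and is coNP-complete~\cite{Lin02}; a related logic underlies partial stable models~\cite{COPV07}. For abstract argumentation, it is characterised by syntactic kernels, found semantics by semantics~\cite{OW11}; see~\cite{BDW26} for a recent comparison with LPs. For flat ABA, Rapberger and Ulbricht~\cite{RU23} showed that strong equivalence is intractable and identified a tractable fragment. To our knowledge, no characterisation is known for non-flat ABA beyond stable semantics. One would expect a harder problem there, since admissibility-based reasoning moves one level up the polynomial hierarchy~\cite{DNT02,CHT21}.

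In this work we show that the problem becomes easier. A context that derives assumptions can discard and merge closed assumption sets, and can therefore inspect the deductively closed sets of a framework one at a time. The resulting equivalence is finer than the one defined by flat contexts. It is also tractable, and it hardly depends on the semantics. The same ability makes the problem far harder when part of the framework is hidden from the context.

Throughout, frameworks are finite and are compared over a common signature. Our contributions are the following.
\begin{itemize}
\item We characterise strong equivalence under admissible, preferred, ideal and set-stable semantics (Theorem~\ref{thm:ad}), and under complete, well-founded, grounded and semi-stable semantics (Theorem~\ref{thm:co}). Both results also hold for LPs with negation as failure in the head, read as ABA frameworks. The two relations are P-complete and have kernels computable in polynomial time (Theorem~\ref{thm:p}).
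\item We call a semantics \emph{intrinsic} if it depends only on inclusion and attack between the closed sets that the empty set does not attack. We prove that every non-trivial intrinsic semantics, computable or not, has one of three P-complete notions of strong equivalence (Theorem~\ref{thm:tri}). None of them reduces the derivation of an assumption to a denial constraint. Stable and complete semantics lie outside this class.
\item We show that strong equivalence of ABA frameworks relative to a given part of the language is coNEXP-complete for admissible, preferred, ideal, complete, well-founded, grounded and semi-stable semantics (Theorem~\ref{thm:nexp}). For stable and set-stable semantics it is coNP-complete.
\end{itemize}

\section{Background}
We recall the two formalisms and fix the notion of equivalence.

\subsection{Logic programs with negation as failure in the head}
Fix a finite set $\HB$ of atoms. A \emph{literal} is an atom $p$ or a negation as failure (naf) literal $\nt p$. An LP over $\HB$ is a finite set of rules $l_0\gets l_1,\dots,l_n$, where $n\geq 0$ and all $l_i$, including the head, are literals~\cite{IS98}.

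\begin{example}\label{ex:run}
Our running example is the following LP over $\{p,q,r,s\}$:
\begin{align*}
P:~& q\gets && \nt q\gets p && r\gets \nt p.
\end{align*}
We will ask whether adding $s\gets p$, or adding $s\gets\nt r$, can ever make a difference.
\end{example}

\subsection{Assumption-based argumentation}
\begin{definition}
An \emph{ABA framework (ABAF)} is a tuple $D=(\cL,\cR,\cA,\ctempty)$. Here $\cL$ is a finite set of sentences, $\cR$ is a set of rules $p\gets X$ with $p\in\cL$ and $X\subseteq\cL$, the set $\cA\subseteq\cL$ contains the \emph{assumptions}, and $\ctempty:\cA\to\cL$ assigns \emph{contraries}. The \emph{signature} of $D$ is $(\cL,\cA,\ctempty)$. We call $D$ \emph{flat} if no assumption is the head of a rule.
\end{definition}

A \emph{theory} of $D$ is a subset of $\cL$ that is closed under $\cR$. For any $X\subseteq\cL$, let $\theory_D(X)$ be the least theory including $X$; we say that $X$ \emph{derives} its members. The \emph{closure} of $S\subseteq\cA$ is $\cl(S)=\theory_D(S)\cap\cA$, and $S$ is \emph{closed} if $\cl(S)=S$.

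For $X,Y\subseteq\cL$, we write $X\rf Y$ if $\ct{a}\in X$ for some $a\in Y\cap\cA$. We call $X$ \emph{consistent} if $X\nrf X$. An assumption set $S$ \emph{attacks} an assumption set $T$ if $\theory_D(S)\rf T$, and it is \emph{conflict-free} if it does not attack itself. Thus a closed set is conflict-free iff its theory is consistent. The set $S$ \emph{defends} an assumption $a$ if it attacks every closed set that attacks $\{a\}$.

\begin{definition}[\cite{BDKT97,CFST18,CST17}]
A closed and conflict-free set $S\subseteq\cA$ is
\begin{itemize}
\item \emph{admissible}, $S\in\ad(D)$, if it defends all its members;
\item \emph{complete}, $S\in\com(D)$, if it defends exactly its members;
\item \emph{stable}, $S\in\stb(D)$, if it attacks $\{a\}$ for all $a\in\cA\setminus S$;
\item \emph{set-stable}, $S\in\sts(D)$, if it attacks $\cl(\{a\})$ for all $a\in\cA\setminus S$.
\end{itemize}
\end{definition}
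The last condition says that $S$ attacks every closed set $T\not\subseteq S$. Hence set-stable extensions are admissible. We treat the remaining semantics together.

\begin{definition}\label{def:based}
Let $\tau\in\{\ad,\com\}$. A semantics $\sigma$ is \emph{$\tau$-based} if, for every ABAF $D$,
\begin{enumerate}
\item $\sigma(D)$ is determined by the signature of $D$ and the family $\{\theory_D(S)\mid S\in\tau(D)\}$; and
\item $\tau(D)=\{S\}$ implies $\sigma(D)=\{S\}$, and $\tau(D)=\emptyset$ implies $\sigma(D)\subseteq\{\emptyset\}$.
\end{enumerate}
\end{definition}
Besides $\ad$ itself, the $\ad$-based semantics include \emph{preferred} semantics (maximal admissible sets) and \emph{ideal} semantics (maximal admissible sets among those included in all preferred extensions). Besides $\com$ itself, the $\com$-based semantics include \emph{well-founded} semantics (the intersection of the complete extensions, taken to be $\emptyset$ if there are none~\cite{UPRT24}), \emph{grounded} semantics (minimal complete extensions~\cite{BBR25}) and \emph{semi-stable} semantics (complete extensions whose set of accepted or attacked assumptions is maximal).

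An LP $P$ is identified with the ABAF whose sentences are the literals, whose rules are those of $P$, and whose assumptions are the naf literals, with $\ct{\nt p}=p$. Its stable extensions correspond to the stable models of $P$~\cite{RUT24}. We apply the other semantics to LPs through this identification.\footnote{The reduct-based set-stable models of~\cite{RUT24} let contraposed atoms trigger further rules, so they can differ from the set-stable extensions when bodies contain atoms. For $\{q\gets,\ \nt q\gets\nt p,\ r\gets p\}$, the reduct yields the model $\{p,q,r\}$, while the set-stable extension is $\{\nt r\}$. We always use the ABA definition.}

\subsection{Strong equivalence}
From now on, $D$, $D_1$ and $D_2$ have the signature $(\cL,\cA,\ctempty)$.

\begin{definition}
A \emph{context} is an ABAF $H=(\cL_H,\cR_H,\cA_H,\ctempty)$ with $\cL\subseteq\cL_H$ and $\cA_H\cap\cL=\cA$ that assigns the given contraries to the members of $\cA$. We put $D\cup H=(\cL_H,\cR\cup\cR_H,\cA_H,\ctempty)$. The ABAFs $D_1$ and $D_2$ are \emph{strongly equivalent} under $\sigma$, written $D_1\equiv_\sigma D_2$, if $\sigma(D_1\cup H)=\sigma(D_2\cup H)$ for every context $H$.
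\end{definition}
The \emph{trace} of $W\subseteq\cL_H$ is $W\cap\cL$. A set is a theory of $D\cup H$ iff it is closed under $\cR_H$ and its trace is a theory of $D$. A \emph{fresh assumption} always comes with a fresh contrary of its own. If $D$ is an LP, then a context whose only new sentences are fresh assumptions and their contraries is again an LP.

\section{Strong Equivalence under the Standard Semantics}\label{sec:standard}
Frameworks with the same theories are clearly strongly equivalent. In this section we determine which theories a context can observe. We first provide tools for the two directions of the proofs, then treat admissible and complete semantics in turn, and finally draw the algorithmic consequences.

\subsection{Ignoring and probing theories}
Our first lemma says that two frameworks which share their small theories behave alike as long as derivations stay small.

\begin{lemma}\label{lem:agree}
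Let $\cM$ be a family of common theories of $D_1$ and $D_2$. Suppose that every theory of $D_1$ or $D_2$ included in a member of $\cM$ belongs to $\cM$. Let $H$ be a context and $X\subseteq\cL_H$. If one of $\theory_{D_1\cup H}(X)$ and $\theory_{D_2\cup H}(X)$ has its trace in $\cM$, then the two are equal.
\end{lemma}
\begin{proof}
Call the two theories $W_1$ and $W_2$, and let the trace of $W_1$ be in $\cM$. Then $W_1$ is a theory of $D_2\cup H$, so $W_2\subseteq W_1$. Hence the trace of $W_2$ is in $\cM$, and $W_1\subseteq W_2$ follows in the same way.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $B\subseteq\cL$, and suppose that $D_1$ and $D_2$ have the same theories $M$ with $B\nrf M$. Let $\tau\in\{\ad,\com,\sts\}$ and $S\in\tau(D_1\cup H)$, with $B\subseteq\theory_{D_1\cup H}(S)$. Then $S\in\tau(D_2\cup H)$, and $S$ has the same theory in both frameworks.
\end{lemma}
\begin{proof}
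We apply Lemma~\ref{lem:agree} to the family $\cM$ of theories $M$ with $B\nrf M$. The theory of $S$ is consistent and includes $B$, so its trace is in $\cM$. Thus $S$ has the same theory in both frameworks.

Let $T$ be closed in either framework and not attacked by $S$. Then $B\nrf T$, so the trace of the theory of $T$ is in $\cM$. Hence the closed sets not attacked by $S$ are the same in both frameworks, and they have the same theories. These data determine which assumptions $S$ defends and whether $S$ is set-stable.
\end{proof}

For the converse directions we use three fresh assumptions $f,k,z$ and the following rule sets, where $M\subseteq\cL$:
\begin{align*}
G&=\{f\gets,\quad \ct{k}\gets,\quad \ct{f}\gets z\},\\
Z_\bot&=G\cup\{k\gets z\},\\
Z_M&=G\cup\{p\gets z\mid p\in M\}\cup\{k\gets z,p\mid p\in\cL\setminus M\}.
\end{align*}
In the presence of $G$, every closed set contains $f$, every set attacks $\{k\}$, and no closed conflict-free set contains $k$ or $z$. The assumption $z$ threatens $f$, and the threat is harmless if $z$ derives $k$. With $Z_\bot$ it always does. With $Z_M$ it does whenever $M$ is not a theory of the framework under test.

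\subsection{Admissible and set-stable semantics}
\begin{definition}
The \emph{base} of $D$ is $B_D=\theory_D(\emptyset)$. A theory $M$ of $D$ is \emph{live} if $B_D\nrf M$.
\end{definition}
Every theory includes $B_D$. Hence all consistent theories are live, and live theories exist iff $B_D$ is consistent. In that case, $B_D$ is both the least live and the least consistent theory.

\begin{theorem}\label{thm:ad}
Let $\sigma$ be set-stable semantics or any $\ad$-based semantics. Then $D_1\equiv_\sigma D_2$ iff $D_1$ and $D_2$ have the same live theories.
\end{theorem}
\begin{proof}
($\Leftarrow$) If there are no live theories, both bases are inconsistent. Then neither framework has a closed conflict-free set in any context. Otherwise $B_{D_1}=B_{D_2}$, and this set is included in the theory of every extension. Lemma~\ref{lem:transfer}, applied in both directions, gives the claim.

($\Rightarrow$) Suppose that the live theories differ. We construct a context in which one framework has no admissible set, while the other has exactly one, which is non-empty and set-stable. By Definition~\ref{def:based}, this suffices.

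For a consistent set $N\subseteq\cL$ and a set $Z$ of the form $Z_\bot$ or $Z_M$, let $H(N,Z)$ have the rules
$$Z\ \cup\ \{p\gets\ \mid p\in N\}\ \cup\ \{z\gets p\mid p\in\cL\setminus N\}.$$
Put $S=(N\cap\cA)\cup\{f\}$. The following hold in $D\cup H(N,Z)$, for any $D$.
\begin{itemize}
\item[(a)] A closed conflict-free set contains neither $z$ nor $k$, so its theory is $N\cup\{f,\ct{k}\}$. Hence it equals $S$, and $N$ is a theory of $D$.
\item[(b)] Suppose that $N$ is a theory of $D$ and $z$ derives $k$. Then $S$ is closed and conflict-free, and every other closed set contains $k$. Hence $S$ is set-stable and is the only admissible set.
\end{itemize}
We distinguish two cases.
\begin{itemize}
\item \underline{The consistent theories differ.} Say $N$ is a consistent theory of $D_1$ and not a theory of $D_2$. Take $H=H(N,Z_\bot)$. Then (b) applies to $D_1\cup H$, and $D_2\cup H$ has no admissible set by (a).
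\item \underline{The consistent theories coincide.} Say $M$ is a live theory of $D_1$ but not of $D_2$. Then the two frameworks have the same consistent base $N\subseteq M$, so $M$ is not a theory of $D_2$. Take $H=H(N,Z_M)$. Then (b) applies to $D_2\cup H$. In $D_1\cup H$, the theory of $\{z\}$ is $M\cup\{z,f,\ct{f},\ct{k}\}$. Thus $\cl(\{z\})$ attacks $S$, and $S$ does not attack it because $N\nrf M$. By (a), there is no admissible set.\qedhere
\end{itemize}
\end{proof}

\begin{example}\label{ex:ad}
The base of the LP $P$ from Example~\ref{ex:run} is $\{q\}$. No live theory contains $\nt q$, so none contains $p$. Adding $s\gets p$ therefore makes no difference in any context. On the other hand, the live theory $\{q,\nt r\}$ violates $s\gets\nt r$. With or without this rule, the only preferred extension is $\{\nt p,\nt s\}$, but some context tells the two programs apart under preferred semantics.
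\end{example}

\subsection{Complete semantics}
A complete extension must justify the assumptions it omits. If it omits $a$, then some closed set which it does not attack derives $\ct{a}$, together with all consequences of $\ct{a}$. If these consequences are incompatible with the extension, then $a$ has to be accepted, whatever the context.

\begin{definition}
For $a\in\cA$, let $C_a=\theory_D(\{\ct{a}\})$. Sets $X,Y\subseteq\cL$ \emph{clash} if $X\rf Y$ or $Y\rf X$. A theory $N$ of $D$ is \emph{saturated} if it contains every $a\in\cA$ for which $C_a$ clashes with $N$.
\end{definition}
Equivalently, a theory is saturated iff it is closed under the \emph{contrapositions}
\begin{equation}\label{eq:contra}
\{a\gets\ct{b}\mid a,b\in\cA,\ b\in C_a\}\ \cup\ \{a\gets b\mid a,b\in\cA,\ \ct{b}\in C_a\}.
\end{equation}
In an LP, we add $\nt p\gets q$ if $p$ derives $\nt q$, and $\nt p\gets\nt q$ if $p$ derives $q$. This resembles the set-stable reduct of~\cite{RUT24}, which contraposes derivations from a single naf literal; here they start from a single atom. By~\eqref{eq:contra}, there is a least saturated theory.

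\begin{definition}
The \emph{saturated base} $B^*_D$ is the least saturated theory of $D$. A theory $M$ of $D$ is \emph{viable} if $B^*_D$ is consistent and $B^*_D\nrf M$.
\end{definition}
The contrapositions only serve to compute $B_D^*$; a viable theory need not satisfy them.

\begin{lemma}\label{lem:sat}
If $S\in\com(D\cup H)$, then the trace $N$ of $\theory_{D\cup H}(S)$ is a consistent saturated theory of $D$. In particular, $B^*_D\subseteq N$.
\end{lemma}
\begin{proof}
Clearly $N$ is a consistent theory. Let $a\in\cA\setminus N$. Then $S$ does not defend $a$, so some closed set $T$ derives $\ct{a}$ and is not attacked by $S$. Since $S$ is admissible, $T$ does not attack $S$ either. As $C_a\subseteq\theory_{D\cup H}(T)$, the sets $C_a$ and $N$ do not clash.
\end{proof}

\begin{theorem}\label{thm:co}
Let $\sigma$ be any $\com$-based semantics. Then $D_1\equiv_\sigma D_2$ iff $D_1$ and $D_2$ have the same viable theories.
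\end{theorem}
\begin{proof}
($\Leftarrow$) If there are no viable theories, both saturated bases are inconsistent. By Lemma~\ref{lem:sat}, neither framework has a complete extension in any context.

Otherwise, the family of viable theories determines the saturated base. Indeed, consider the viable theories $N$ such that, for each $a\in\cA\setminus N$, some viable theory contains $\ct{a}$ and does not clash with $N$. Every such $N$ is saturated. The saturated base is such an $N$, as the theories $C_a$ show, and so it is the least one. Thus $B^*_{D_1}=B^*_{D_2}$. By Lemma~\ref{lem:sat}, we can apply Lemma~\ref{lem:transfer} to this set and to every complete extension, in both directions.

($\Rightarrow$) Suppose that the viable theories differ. We construct a context in which one framework has no complete extension and the other has exactly one, which is non-empty.

Let $N\subseteq\cL$ be consistent, let $Z$ be of the form $Z_\bot$ or $Z_M$, and put $J=(\cA\setminus N)\cup\{z\}$. The context $H^*(N,Z)$ has further fresh assumptions $y$ and $x_a$ for $a\in J$. Its rules are those of $Z$ together with
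\begin{align*}
&p\gets y\quad(p\in N), && k\gets y,p\quad(p\in\cL\setminus N), && z\gets\ct{a}\quad(a\in N\cap\cA),\\
&\ct{a}\gets x_a\quad(a\in J), && \ct{x_a}\gets x_a\quad(a\in J).
\end{align*}
Put $S=(N\cap\cA)\cup\{f,y\}$. We claim the following about $D\cup H^*(N,Z)$, for any $D$.
\begin{itemize}
\item[(a)] Every complete extension equals $S$ and has the theory $N\cup\{f,y,\ct{k}\}$.
\item[(b)] If $N$ is a saturated theory of $D$ and $z$ derives $k$, then $S$ is complete.
\end{itemize}
For (a), note that no set attacks $\{y\}$, so a complete extension contains $y$. It also contains $f$. Being conflict-free, it contains none of $k$, $z$ and the $x_a$. The rules with $y$ in the body now force the trace of its theory to be $N$.

For (b), the theory of $S$ is $N\cup\{f,y,\ct{k}\}$, because $N$ is a consistent theory. So $S$ is closed and conflict-free.
\begin{itemize}
\item \underline{$S$ defends its members.} A closed set that attacks $S$ derives $\ct{f}$, or $\ct{a}$ for some $a\in N\cap\cA$. In both cases it contains $z$. Hence it contains $k$ and is attacked by $S$.
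\item \underline{$S$ defends nothing else.} The assumption $k$ is attacked by $S$ itself. For $a\in\cA\setminus N$, the set $C_a$ does not clash with $N$. From $C_a\nrf N$ we obtain that the theory of $\{x_a\}$ is $C_a\cup\{x_a,\ct{x_a},f,\ct{k}\}$. From $N\nrf C_a$ we obtain that $S$ does not attack $\cl(\{x_a\})$. Likewise, the theory of $\{x_z\}$ is $B_D\cup\{x_z,\ct{x_z},\ct{z},f,\ct{k}\}$, and $S$ does not attack $\cl(\{x_z\})$, because $B_D\subseteq N$. For each $a\in J$, the set $\cl(\{x_a\})$ attacks both $\{a\}$ and $\{x_a\}$, so neither assumption is defended.
\end{itemize}
We again distinguish two cases.
\begin{itemize}
\item \underline{The consistent saturated theories differ.} Say $N$ is one for $D_1$ but not for $D_2$. Take $H=H^*(N,Z_\bot)$. Then $\com(D_1\cup H)=\{S\}$ by (a) and (b), and $\com(D_2\cup H)=\emptyset$ by (a) and Lemma~\ref{lem:sat}.
\item \underline{The consistent saturated theories coincide.} Say $M$ is a viable theory of $D_1$ but not of $D_2$. Then the two frameworks have the same consistent saturated base $N$, so $M$ is not a theory of $D_2$. Take $H=H^*(N,Z_M)$. Then $\com(D_2\cup H)=\{S\}$ by (a) and (b). In $D_1\cup H$, the theory of $\{z\}$ is $M\cup\{z,f,\ct{f},\ct{k}\}$. As $N\nrf M$, a set with the theory given in (a) does not defend $f$. Hence $\com(D_1\cup H)=\emptyset$.\qedhere
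\end{itemize}
\end{proof}

The separating contexts in Theorems~\ref{thm:ad} and~\ref{thm:co} have size linear in $|\cL|$, and their only new sentences are fresh assumptions and their contraries. Both theorems therefore also hold for LPs when only LPs are allowed as contexts.

\begin{example}\label{ex:co}
In the LP $P$ from Example~\ref{ex:run}, the atom $p$ derives $\nt q$. This gives the contraposition $\nt p\gets q$, and the saturated base is $\{q,\nt p,r\}$. No viable theory contains $\nt r$, and adding $s\gets\nt r$ changes neither the saturated base nor the viable theories. This rule is thus invisible under complete and well-founded semantics, although it is visible under preferred semantics.
\end{example}

\subsection{Redundant rules, kernels and complexity}
Let $D+r$ be the result of adding the rule $r$ to $D$. Strong equivalence is preserved when the same rules are added on both sides. Hence $D_1\equiv_\sigma D_2$ iff each rule of either framework can be added to the other without changing it up to $\equiv_\sigma$. The following test therefore accounts for all valid replacements.

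\begin{proposition}\label{prop:red}
Let $\sigma$ be as in Theorem~\ref{thm:ad} and $B=B_D$, or let $\sigma$ be as in Theorem~\ref{thm:co} and $B=B^*_D$. For a rule $r=(p\gets X)$ over $\cL$, we have $D\equiv_\sigma D+r$ iff
$$p\in\theory_D(X)\qquad\text{or}\qquad B\rf\theory_D(X)\qquad\text{or}\qquad B\rf B.$$
\end{proposition}
\begin{proof}
The condition says that every live, respectively viable, theory of $D$ is closed under $r$. It is necessary by the two theorems. Conversely, suppose that it holds. Adding a rule can only enlarge $B$, so if $B$ is inconsistent, then the relevant family stays empty. If $B$ is consistent, then it belongs to the family and so remains a theory. In the second case it also remains saturated, because each $C_a$ with $a\notin B$ is viable and hence unchanged. Thus $B$ is unchanged, and so is the family.
\end{proof}

To obtain kernels in the sense of~\cite{OW11}, we use the Guigues--Duquenne basis~\cite{GD86}. This is a set of rules that has the same theories as a given one, depends only on the family of these theories, and can be computed from the given rules in polynomial time~\cite{Day92}.

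\begin{theorem}\label{thm:p}
Let $\sigma$ be set-stable, $\ad$-based or $\com$-based. Deciding $D_1\equiv_\sigma D_2$ is P-complete. Moreover, from $D$ one can compute in polynomial time an ABAF $\kappa(D)\equiv_\sigma D$ such that $D_1\equiv_\sigma D_2$ iff $\kappa(D_1)=\kappa(D_2)$.
\end{theorem}
\begin{proof}
Forward chaining computes $B_D$, the sets $C_a$ and, by~\eqref{eq:contra}, $B^*_D$. It remains to apply Proposition~\ref{prop:red} to each rule of the two frameworks.

For hardness, recall that it is P-complete whether a set of definite rules derives an atom $p$~\cite{DEGV01}. Turn the rules into an ABAF $D$ by adding one fresh assumption. Then $B_D=B^*_D$ contains no assumption. By Proposition~\ref{prop:red}, $D\equiv_\sigma D+(p\gets)$ iff $p\in B_D$.

For the kernel, take $B$ as in Proposition~\ref{prop:red}. If $B$ is inconsistent, add all facts $p\gets$ with $p\in\cL$. Otherwise, add $p\gets a$ for all $p\in\cL$ and all $a\in\cA$ with $\ct{a}\in B$. The result is strongly equivalent to $D$ by that proposition. Its theories are $\cL$ and the live, respectively viable, theories of $D$. Let $\kappa(D)$ have its Guigues--Duquenne basis as rules.
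\end{proof}

\section{Strong Equivalence under Intrinsic Semantics}\label{sec:intrinsic}
New semantics for non-flat ABA continue to be proposed~\cite{BBR25}, and it is natural to ask how many notions of strong equivalence they can produce. We answer this for a large class of semantics, which need not be related to admissibility. We then compare with flat contexts and return to denial constraints.

\subsection{A trichotomy}
A closed set attacked by $\emptyset$ is attacked by every set. We consider the semantics that ignore such sets and treat the other closed sets as unstructured objects.

\begin{definition}
Let $\cC(D)$ be the family of closed sets of $D$ that $\emptyset$ does not attack. The \emph{attack structure} of $D$ is $\cC(D)$ together with the relations of inclusion and attack. A semantics $\sigma$ is \emph{intrinsic} if $\sigma(D)\subseteq\cC(D)$ for all $D$, and every isomorphism between the attack structures of two ABAFs $D$ and $E$, of any signatures, maps $\sigma(D)$ onto $\sigma(E)$. It is \emph{non-trivial} if some ABAF has an extension.
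\end{definition}
Admissible, preferred, ideal and set-stable semantics are intrinsic. So is \emph{naive} semantics, which selects the maximal closed conflict-free sets. Stable and complete semantics refer to attacks on individual assumptions; we will see that they are not intrinsic.

Define three families of theories of $D$:
\begin{align*}
\cM_1(D)&=\{M\mid B_D\nrf M\},\\
\cM_2(D)&=\{M\mid B_D\nrf M\text{ and }M\nrf B_D\},\\
\cM_3(D)&=\{M\mid M\nrf M\}.
\end{align*}
Thus $\cM_1(D)$ consists of the live theories and $\cM_3(D)$ of the consistent ones. We have $\cM_3(D)\subseteq\cM_2(D)\subseteq\cM_1(D)$, and each family is closed under passing to smaller theories.

\begin{theorem}\label{thm:tri}
For every non-trivial intrinsic semantics $\sigma$ there is an $i\in\{1,2,3\}$ such that, for all ABAFs $D_1$ and $D_2$ with a common signature,
$$D_1\equiv_\sigma D_2\quad\text{iff}\quad\cM_i(D_1)=\cM_i(D_2).$$
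The three relations are distinct, each arises from some such $\sigma$, and each is P-complete.
\end{theorem}
\begin{proof}
For an ABAF $E$ and a family $\cT$ of its assumption sets, let $E-\cT$ result from adding a fresh assumption $k$, the fact $\ct{k}\gets$, and the rules $k\gets T$ for $T\in\cT$. Its attack structure is that of $E$, restricted to the sets that include no member of $\cT$. Put
$$E^{(i)}=E-\{T\in\cC(E)\mid\theory_E(T)\notin\cM_i(E)\}.$$
The attack structure of $E^{(i)}$ consists of the closed sets of $E$ whose theories are in $\cM_i(E)$. Let $i$ be the largest index such that $\sigma(E)=\sigma(E^{(i)})$ for all $E$. It exists, because $E$ and $E^{(1)}$ have the same attack structure.

\medskip\noindent
($\Leftarrow$) Let $\cM=\cM_i(D_1)=\cM_i(D_2)$, and let $H$ be a context. Suppose that $T$ is closed in $D_1\cup H$, with theory in $\cM_i(D_1\cup H)$. Since $B_{D_1}\subseteq B_{D_1\cup H}$, the theories of $T$ and of $\emptyset$ have their traces in $\cM$. By Lemma~\ref{lem:agree}, both theories are the same in $D_2\cup H$. So $T$ is closed there too, with theory in $\cM_i(D_2\cup H)$. By symmetry, $(D_1\cup H)^{(i)}$ and $(D_2\cup H)^{(i)}$ have identical attack structures. The choice of $i$ gives $\sigma(D_1\cup H)=\sigma(D_2\cup H)$.

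\medskip\noindent
($\Rightarrow$) Suppose that $\cM_i(D_1)\neq\cM_i(D_2)$. We place in the context a framework $E$ on which $\sigma$ is known to be sensitive. Its sentences are renamed to be disjoint from $\cL$, and $k$ is a further fresh assumption.

\medskip\noindent
\underline{Case 1: the consistent theories differ.} Say $N$ is a consistent theory of $D_1$ and not a theory of $D_2$. Choose $E$ with $\sigma(E)\neq\emptyset$. Let $H$ consist of $E$ and the rules
$$\ct{k}\gets,\qquad p\gets\quad(p\in N),\qquad k\gets p\quad(p\in\cL\setminus N).$$
The map $T\mapsto T\cup(N\cap\cA)$ is an isomorphism from the attack structure of $E$ to that of $D_1\cup H$. Hence $\sigma(D_1\cup H)\neq\emptyset$. In $D_2\cup H$ the empty set derives $k$. The attack structure is then empty, and $\sigma(D_2\cup H)=\emptyset$.

\medskip\noindent
\underline{Case 2: the consistent theories coincide.} Then $i\leq 2$. Say $M\in\cM_i(D_1)\setminus\cM_i(D_2)$. The two frameworks have the same consistent base $B\subseteq M$, so $M$ is not a theory of $D_2$.

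By the choice of $i$, there is an ABAF $E_0$ with $\sigma(E_0)\neq\sigma(E_0^{(i+1)})$. Pass from $E_0-\emptyset$ to $E_0^{(i+1)}$ by adding the rules $k\gets T$ one at a time. Some step changes the extensions. We obtain an ABAF $E$ and a set $T_0\in\cC(E)$ such that
\begin{equation}\label{eq:witness}
\sigma(E)\neq\sigma(E-\{T_0\}).
\end{equation}
The theory of $T_0$ in $E_0$ lies in $\cM_1(E_0)\setminus\cM_{i+1}(E_0)$. Hence $T_0$ attacks itself, and if $i=1$ it attacks $\cl(\emptyset)$. As $\emptyset$ does not attack $T_0$, we have $T_0\not\subseteq\cl(\emptyset)$.

Let $H$ consist of $E$ and the rules
$$\ct{k}\gets,\qquad k\gets p\ \ (p\in\cL\setminus M),\qquad p\gets T_0\ \ (p\in M),\qquad t\gets p\ \ (t\in T_0,\ p\in M\setminus B).$$
For $T\in\cC(E)$, put $W(T)=M$ if $T_0\subseteq T$, and $W(T)=B$ otherwise. Define
$$\varphi(T)=T\cup(W(T)\cap\cA).$$
We show that $\varphi$ is an isomorphism from the attack structure of $E$ to that of $D_1\cup H$.
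\begin{itemize}
\item \underline{$\varphi$ is a bijection.} The set $\theory_E(T)\cup W(T)\cup\{\ct{k}\}$ is closed under all rules of $D_1\cup H$, and $\varphi(T)$ derives it. So it is the theory of $\varphi(T)$, and $\varphi(T)$ is closed. The theory of $\emptyset$ is $B_E\cup B\cup\{\ct{k}\}$. Since $B\nrf M$, we get $\varphi(T)\in\cC(D_1\cup H)$.

Conversely, let $U\in\cC(D_1\cup H)$, and let $T$ be its set of assumptions from $E$. Then $T\in\cC(E)$. As $k\notin U$, the trace of the theory of $U$ lies between $B$ and $M$. By the last two groups of rules, it is $M$ if $T_0\subseteq T$ and $B$ otherwise. Thus $U=\varphi(T)$. Clearly $\varphi$ is injective, and it preserves and reflects inclusion.
\item \underline{$\varphi$ preserves and reflects attacks.} The set $\varphi(T)$ attacks $\varphi(T')$ iff $T$ attacks $T'$ or $W(T)\rf W(T')$. We show that the second alternative implies the first. It forces $W(T)=M$, because $B\nrf M$, and so $T_0\subseteq T$. If also $T_0\subseteq T'$, then $T$ attacks $T'$ because $T_0$ attacks itself. Otherwise $M\rf B$, which is only possible for $i=1$. Then $T_0$ attacks $\cl(\emptyset)\subseteq T'$.
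\end{itemize}
In $D_2\cup H$, the set $T_0$ derives $k$, because $M$ is not a theory of $D_2$. The set $B$ is a theory of $D_2$. The same argument therefore shows that $\cC(D_2\cup H)$ consists of the sets $\varphi(T)$ with $T_0\not\subseteq T$, with the same theories as before. So $\varphi$ restricts to an isomorphism from the attack structure of $E-\{T_0\}$ to that of $D_2\cup H$. Since $\varphi$ is injective, \eqref{eq:witness} gives $\sigma(D_1\cup H)\neq\sigma(D_2\cup H)$.

\medskip\noindent
\underline{The remaining claims.} Consider the ABAF with two assumptions $a,b$, separate contraries, one further sentence $p$, and the single rule $a\gets$. Adding $p\gets\ct{a}$ changes $\cM_1$ only. Adding $p\gets b,\ct{b}$ changes $\cM_2$ but not $\cM_3$. So the three relations are distinct.

Admissible semantics has $i=1$ by Theorem~\ref{thm:ad}, and naive semantics has $i=3$. The semantics $E\mapsto\ad(E^{(2)})$ is intrinsic and gives the same extensions for $E$ and $E^{(2)}$. It distinguishes $E$ from $E^{(3)}$ when $E$ has two assumptions $a,b$ and the rules $\ct{a}\gets a$ and $\ct{b}\gets a$. Hence it has $i=2$.

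Finally, $\cM_i(D)$ is the set of models of a Horn formula computable in polynomial time, namely $\cR$ together with negative clauses of length at most two. Equivalence of Horn formulas is in P. The reduction in the proof of Theorem~\ref{thm:p} shows hardness, since the base of the ABAF used there is consistent.
\end{proof}

Each of the three relations implies that the consistent theories coincide. This fails for the two programs in Example~\ref{ex:co}, so complete semantics is indeed not intrinsic.

\subsection{Flat contexts}
The trichotomy depends on contexts being able to derive assumptions.

\begin{proposition}\label{prop:flat}
If frameworks and contexts are required to be flat, the non-trivial intrinsic semantics give rise to continuum many notions of strong equivalence. In particular, some of them are undecidable.
\end{proposition}
\begin{proof}
Let $K\subseteq\{2,3,\dots\}$. Consider the attack relation on the minimal members of $\cC(D)\setminus\{\cl(\emptyset)\}$. Put $\sigma_K(D)=\emptyset$ if this digraph has a simple cycle whose length is in $K$, and $\sigma_K(D)=\ad(D)$ otherwise. This semantics is non-trivial and intrinsic. For flat $D$, the vertices of the digraph are the singletons not attacked by $\emptyset$.

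For $n\geq 2$, let $E_n$ have assumptions $a_1,\dots,a_n,e$, separate contraries, and the rules $\ct{a_{j+1}}\gets a_j$, with indices modulo $n$. Let $E'_n=E_n+(\ct{e}\gets a_1,\dots,a_n)$. If $n\notin K$, then $\{e\}$ is a $\sigma_K$-extension of $E_n$ but not of $E'_n$.

Now let $n\in K$, and let $H$ be a flat context. Then $E_n\cup H$ and $E'_n\cup H$ have the same base. If $\emptyset$ attacks some $\{a_j\}$, the additional rule applies to no set in either attack structure, so the structures are equal. Otherwise both digraphs have a cycle of length $n$, and neither framework has an extension. Thus $E_n$ and $E'_n$ are equivalent in all flat contexts iff $n\in K$. Different sets $K$ give different relations.
\end{proof}

\subsection{Denial integrity constraints}
If a rule with a naf literal in its head only expressed a constraint, it would not matter which atom of the constraint is moved to the head. This is the case under stable semantics~\cite{RUT24}. It fails for every semantics covered by our theorems.

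\begin{corollary}\label{cor:denial}
The LPs $\{\nt p\gets q,s\}$ and $\{\nt s\gets q,p\}$ are not strongly equivalent under any $\ad$-based, $\com$-based or non-trivial intrinsic semantics.
\end{corollary}
\begin{proof}
The set $\{q,s\}$ is a consistent theory of the second program and not a theory of the first. It is also viable, because the saturated base is empty. Apply Theorems~\ref{thm:ad}, \ref{thm:co} and~\ref{thm:tri}.
\end{proof}
In particular, stable semantics is not intrinsic, and no non-trivial intrinsic variant of it retains the reading as constraints.

\section{Strong Equivalence with Hidden Sentences}\label{sec:hidden}
So far, a context could mention every sentence. A component of a larger knowledge base usually exposes only an interface. Following Woltran's definition for LPs~\cite{Woltran04}, we restrict the contexts accordingly.

\begin{definition}
Let $I\subseteq\cL$. We write $D_1\equiv^I_\sigma D_2$ if $\sigma(D_1\cup H)=\sigma(D_2\cup H)$ for every context $H$ with $\cL_H=\cL$ whose rules mention only sentences in $I$. The sentences in $\cL\setminus I$ are \emph{hidden}.
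\end{definition}
The set $I$ is part of the input. For propositional disjunctive LPs under stable semantics, the corresponding problem lies in the polynomial hierarchy, even if models are projected~\cite{Woltran04,ETW05}. The same is true of relativised equivalence in abstract argumentation~\cite{BDLW19}. In ABA, stable and set-stable semantics follow this pattern.

\begin{proposition}\label{prop:conp}
For $\sigma\in\{\stb,\sts\}$, deciding $D_1\equiv^I_\sigma D_2$ is coNP-complete.
\end{proposition}
\begin{proof}
Let $S$ be an extension of exactly one of $D_1\cup H$ and $D_2\cup H$. This depends only on the theories of $S$ and of the singletons $\{a\}$ in the two frameworks. Each of these $2(|\cA|+1)$ theories can be obtained by forward chaining with at most $|I|$ rules of $H$. Deleting all other rules of $H$ changes none of them. So inequivalence has a polynomial certificate.

For hardness, let $I=\emptyset$ and let $D$ be a normal LP with a naf literal $a$. Then $\sts(D)=\stb(D)$, and it is NP-complete whether this family is non-empty~\cite{DEGV01}. Adding the facts $a\gets$ and $\ct{a}\gets$ gives a framework without extensions, which we compare with $D$.
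\end{proof}

Defence, however, involves exponentially many closed sets, and a context can respond differently to each of them. We use this to let the context supply a colouring of an exponentially large graph, which the hidden rules then check.

In \emph{succinct 3-colourability}, the input is a Boolean circuit $\gamma$ with $2n$ inputs, $n\geq1$. The question is whether there is a map $\chi:\{0,1\}^n\to\{1,2,3\}$ with $\chi(u)\neq\chi(v)$ whenever $\gamma(u,v)=1$. This problem is NEXP-complete~\cite{PY86}. We ask the context for two colourings and test them against each other, an idea familiar from two-prover protocols~\cite{FRS94}.

\begin{definition}\label{def:red}
The ABAF $D_\gamma$ has the assumptions $f,g,k,y,m^i,q^i_{j,b}$, each with a fresh contrary. Here $i\in\{1,2\}$, $1\leq j\leq n$ and $b\in\{0,1\}$. Its interface $I$ consists of the sentences $\mathit{in}^i_{j,b}$ and $\mathit{col}^i_c$, where $c\in\{1,2,3\}$. For $u\in\{0,1\}^n$, let
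$$Q^i(u)=\{q^i_{j,u_j}\mid 1\leq j\leq n\},\qquad \mathit{In}^i(u)=\{\mathit{in}^i_{j,u_j}\mid 1\leq j\leq n\}.$$
The rules are the following, for all values of the indices with $c\neq c'$:
\begin{gather}
f\gets,\qquad \ct{k}\gets,\qquad \ct{f}\gets g,\qquad \ct{g}\gets y,\qquad \mathit{in}^i_{j,b}\gets y,\label{r1}\\
\ct{m^i}\gets m^i,\qquad \ct{q^i_{j,b}}\gets q^i_{j,b},\qquad \mathit{in}^i_{j,b}\gets q^i_{j,b},\label{r2}\\
k\gets y,q^i_{j,b},\qquad k\gets q^i_{j,0},q^i_{j,1},\label{r3}\\
\ct{f}\gets m^i,\mathit{full}^i,\qquad k\gets m^i,\mathit{col}^i_c,\label{r4}\\
\ct{f}\gets \mathit{same},\mathit{col}^1_c,\mathit{col}^2_{c'},\qquad \ct{f}\gets \mathit{edge},\mathit{col}^1_c,\mathit{col}^2_c.\label{r5}
\end{gather}
Further rules, with hidden auxiliary sentences, define $\mathit{full}^i$, $\mathit{same}$ and $\mathit{edge}$ from the $q^i_{j,b}$. A set of these assumptions that contains no pair $q^i_{j,0},q^i_{j,1}$ derives
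\begin{itemize}
\item $\mathit{full}^i$ iff it includes $Q^i(u)$ for some $u$;
\item $\mathit{same}$ iff it equals $Q^1(u)\cup Q^2(u)$ for some $u$;
\item $\mathit{edge}$ iff it equals $Q^1(u)\cup Q^2(v)$ for some $u,v$ with $\gamma(u,v)=1$.
\end{itemize}
\end{definition}
These further rules can be built in polynomial time. For $\mathit{full}^i$, use $d^i_j\gets q^i_{j,b}$ and $\mathit{full}^i\gets d^i_1,\dots,d^i_n$. For the other two, take a circuit for the condition and push its negations to the inputs. Read the $q^i_{j,b}$ as input literals, turn the gates into rules, and conjoin the output with $\mathit{full}^1$ and $\mathit{full}^2$.

The set $Q^i(u)$ asks the context for the colour of $u$. By~\eqref{r4}, a missing answer leaves an attack on $f$ uncountered. The assumption $y$ prevents the context from escaping a question by defeating the set that asks it.

\begin{lemma}\label{lem:red}
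\begin{enumerate}
\item If $\gamma$ is 3-colourable, there is a set $H$ of rules over $I$ such that $\ad(D_\gamma\cup H)=\com(D_\gamma\cup H)=\{\{f,y\}\}$.
\item Let $H$ be any context whose rules mention no hidden sentence; it may have new sentences and assumptions. If $D_\gamma\cup H$ has an admissible set, then $\gamma$ is 3-colourable.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Given a colouring $\chi$, let $H$ have the rules $\mathit{col}^i_{\chi(u)}\gets\mathit{In}^i(u)$ for all $i$ and $u$. The set $S=\{f,y\}$ is closed, and the assumptions it attacks are exactly $g$ and $k$.
\begin{itemize}
\item \underline{$S$ is admissible.} No set attacks $\{y\}$. Suppose that a closed set $T$ derives $\ct{f}$ and contains neither $g$ nor $k$. Then $\ct{f}$ is obtained by a rule from~\eqref{r4} or~\eqref{r5}, so $T$ contains some $q^i_{j,b}$. By~\eqref{r3}, $T$ contains neither $y$ nor a pair $q^i_{j,0},q^i_{j,1}$. Hence $T$ derives $\mathit{col}^i_c$ iff it includes $Q^i(u)$ for some $u$ with $\chi(u)=c$. If the first rule of~\eqref{r4} applies, then the second gives $k\in T$, a contradiction. No rule of~\eqref{r5} applies, because $\chi$ is a proper colouring. So there is no such $T$.
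\item \underline{$S$ is complete.} It attacks $g$ and $k$, so it does not defend them. If $x$ is some $m^i$ or $q^i_{j,b}$, then $\{x,f\}$ is closed, attacks $\{x\}$, and is not attacked by $S$.
\item \underline{$S$ is the only admissible set.} A closed conflict-free set lies between $\{f\}$ and $S$. The set $\{f\}$ does not defend $f$ against $\{g,f\}$.
\end{itemize}

(2) Let $S$ be admissible in $D_\gamma\cup H$. It includes $\cl(\emptyset)$, so it contains $f$. By~\eqref{r2}, it contains no $m^i$ and no $q^i_{j,b}$, and therefore it attacks none of them. The closed set $\cl(\emptyset)\cup\{g\}$ attacks $S$, and $S$ does not attack $\cl(\emptyset)$. Hence $S$ attacks $\{g\}$, which requires $y\in S$. By~\eqref{r1}, $S$ derives all sentences $\mathit{in}^i_{j,b}$.

Let $U$ be any set of assumptions of the forms $m^i$ and $q^i_{j,b}$. We claim that
\begin{equation}\label{eq:key}
\text{if $U$ derives $\ct{f}$, then $U$ derives $k$.}
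\end{equation}
The sentences derived by $U$ that are not hidden form the closure of $\{\mathit{in}^i_{j,b}\mid q^i_{j,b}\in U\}$ under $\cR_H$. All of them are derived by $S$. So each new assumption in $\cl(U)$ belongs to $S$ and is not attacked by $S$. The other members of $\cl(U)$ lie in $U\cup\{f,k\}$, and among these $S$ attacks only $k$. As $S$ defends $f$, the claim follows.

Apply~\eqref{eq:key} to $U=Q^i(u)\cup\{m^i\}$. This set derives $\ct{f}$, and it can derive $k$ only by~\eqref{r4}. Hence there is a colour $\chi_i(u)$ such that $\mathit{col}^i_{\chi_i(u)}$ follows from $\mathit{In}^i(u)$ under $\cR_H$.

Now consider $U=Q^1(u)\cup Q^2(v)$. It derives $\mathit{col}^1_{\chi_1(u)}$ and $\mathit{col}^2_{\chi_2(v)}$. It does not derive $k$, so by~\eqref{eq:key} it does not derive $\ct{f}$. For $u=v$, the first rule of~\eqref{r5} yields $\chi_1(u)=\chi_2(u)$. For $\gamma(u,v)=1$, the second yields $\chi_1(u)\neq\chi_2(v)$. Thus $\chi_1$ is a proper colouring.
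\end{proof}

\begin{theorem}\label{thm:nexp}
Deciding $D_1\equiv^I_\sigma D_2$ is coNEXP-complete for admissible, preferred, ideal, complete, well-founded, grounded and semi-stable semantics. It is coNEXP-hard for every $\ad$-based or $\com$-based semantics, and it remains hard if contexts may also use new sentences and assumptions.
\end{theorem}
\begin{proof}
There are at most $|I|\cdot 2^{|I|}$ rules over $I$. To verify inequivalence, guess a set of them and compute the theories of all assumption sets in both frameworks. For each of the seven semantics, the extensions can then be listed and compared in exponential time.

For hardness, compare $D_\gamma$ with $D'_\gamma=D_\gamma+(\ct{f}\gets)$. The latter has no closed conflict-free set in any context. If $\gamma$ is not 3-colourable, then by Lemma~\ref{lem:red}(2) neither framework has an admissible set in any permitted context, with or without new sentences. They are then equivalent by the first condition of Definition~\ref{def:based}. If $\gamma$ is 3-colourable, the context from Lemma~\ref{lem:red}(1) separates them by the second condition.
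\end{proof}

\section{Discussion}
We determined when one finite non-flat ABA framework can replace another over the same signature. The complexity of the problem is summarised below. The first entry is the known result for LPs~\cite{LPV01,Lin02}.
\begin{center}
\begin{tabular}{lll}
\hline
Semantics & Arbitrary contexts & Hidden sentences\\
\hline
stable & coNP-complete (LPs) & coNP-complete\\
set-stable & P-complete & coNP-complete\\
admissible, preferred, ideal & P-complete & coNEXP-complete\\
complete, well-founded, grounded, semi-stable & P-complete & coNEXP-complete\\
\hline
\end{tabular}
\end{center}

Conceptually, these results confirm the view expressed in~\cite{RUT24} that deriving an assumption is more than imposing a constraint, and they make it exact. Under the semantics of Section~\ref{sec:standard}, such a rule is a Horn implication, required to hold in the live or viable theories. Under any non-trivial intrinsic semantics it is again a Horn implication, and the only freedom lies in which inconsistent theories are disregarded. The closest earlier observation we know of is Baumann's result that equivalence of abstract frameworks collapses to identity, for the standard semantics, when updates may delete arguments and attacks~\cite{Baumann14}. Our contexts only add rules, but a rule that derives a defeated assumption has a similar effect.

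Practically, Proposition~\ref{prop:red} gives a sound and complete test for rules that are redundant in every context. It needs only forward chaining, so it can be used to simplify a framework before the much harder reasoning tasks are attempted. Lemma~\ref{lem:red} marks a limit: it is NEXP-hard to decide whether rules over a given interface can be added so that an admissible set exists.

Several questions remain. Our upper bound with hidden sentences covers only contexts without new sentences, and we have not determined the exact complexity when new sentences are allowed. It would also be useful to find restrictions on interfaces that bring the problem back into the polynomial hierarchy. Finally, we do not know a natural class of semantics that contains the intrinsic ones together with stable and complete semantics and still has only finitely many notions of strong equivalence.

\begin{thebibliography}{99}
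\small
\bibitem{Baumann14} R.~Baumann. Context-free and context-sensitive kernels: Update and deletion equivalence in abstract argumentation. In \emph{Proc.\ ECAI}, 2014.
\bibitem{BDLW19} R.~Baumann, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran. A general notion of equivalence for abstract argumentation. \emph{Artificial Intelligence}, 275, 2019.
\bibitem{BBR25} M.~Berthold, L.~Bl\"umel, and A.~Rapberger. On strong and weak admissibility in non-flat assumption-based argumentation. arXiv:2508.11182, 2025.
\bibitem{BDKT97} A.~Bondarenko, P.~M. Dung, R.~A. Kowalski, and F.~Toni. An abstract, argumentation-theoretic approach to default reasoning. \emph{Artificial Intelligence}, 93, 1997.
\bibitem{BDW26} G.~Buraglio, W.~Dvo\v{r}\'ak, and S.~Woltran. On strong equivalence notions in logic programming and abstract argumentation. arXiv:2605.14721, 2026.
\bibitem{COPV07} P.~Cabalar, S.~Odintsov, D.~Pearce, and A.~Valverde. Partial equilibrium logic. \emph{Annals of Mathematics and Artificial Intelligence}, 50, 2007.
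\bibitem{CFST18} K.~\v{C}yras, X.~Fan, C.~Schulz, and F.~Toni. Assumption-based argumentation: Disputes, explanations, preferences. In \emph{Handbook of Formal Argumentation}. College Publications, 2018.
\bibitem{CHT21} K.~\v{C}yras, Q.~Heinrich, and F.~Toni. Computational complexity of flat and generic assumption-based argumentation, with and without probabilities. \emph{Artificial Intelligence}, 293, 2021.
\bibitem{CST17} K.~\v{C}yras, C.~Schulz, and F.~Toni. Capturing bipolar argumentation in non-flat assumption-based argumentation. In \emph{Proc.\ PRIMA}, 2017.
\bibitem{DEGV01} E.~Dantsin, T.~Eiter, G.~Gottlob, and A.~Voronkov. Complexity and expressive power of logic programming. \emph{ACM Computing Surveys}, 33, 2001.
\bibitem{Day92} A.~Day. The lattice theory of functional dependencies and normal decompositions. \emph{International Journal of Algebra and Computation}, 2, 1992.
\bibitem{DNT02} Y.~Dimopoulos, B.~Nebel, and F.~Toni. On the computational complexity of assumption-based argumentation for default reasoning. \emph{Artificial Intelligence}, 141, 2002.
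\bibitem{ETW05} T.~Eiter, H.~Tompits, and S.~Woltran. On solution correspondences in answer-set programming. In \emph{Proc.\ IJCAI}, 2005.
\bibitem{FRS94} L.~Fortnow, J.~Rompel, and M.~Sipser. On the power of multi-prover interactive protocols. \emph{Theoretical Computer Science}, 134, 1994.
\bibitem{GD86} J.-L. Guigues and V.~Duquenne. Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires. \emph{Math\'ematiques et Sciences Humaines}, 95, 1986.
\bibitem{IS98} K.~Inoue and C.~Sakama. Negation as failure in the head. \emph{Journal of Logic Programming}, 35, 1998.
\bibitem{LPV01} V.~Lifschitz, D.~Pearce, and A.~Valverde. Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic}, 2, 2001.
\bibitem{Lin02} F.~Lin. Reducing strong equivalence of logic programs to entailment in classical propositional logic. In \emph{Proc.\ KR}, 2002.
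\bibitem{Maher88} M.~J. Maher. Equivalences of logic programs. In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.
\bibitem{OW11} E.~Oikarinen and S.~Woltran. Characterizing strong equivalence for argumentation frameworks. \emph{Artificial Intelligence}, 175, 2011.
\bibitem{PY86} C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71, 1986.
\bibitem{RU23} A.~Rapberger and M.~Ulbricht. On dynamics in structured argumentation formalisms. \emph{Journal of Artificial Intelligence Research}, 77, 2023.
\bibitem{RUT24} A.~Rapberger, M.~Ulbricht, and F.~Toni. On the correspondence of non-flat assumption-based argumentation and logic programming with negation as failure in the head. arXiv:2405.09415, 2024.
\bibitem{Sagiv88} Y.~Sagiv. Optimizing Datalog programs. In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.
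\bibitem{UPRT24} M.~Ulbricht, N.~Potyka, A.~Rapberger, and F.~Toni. Non-flat ABA is an instance of bipolar argumentation. In \emph{Proc.\ AAAI}, 2024.
\bibitem{Woltran04} S.~Woltran. Characterizations for relativized notions of equivalence in answer set programming. In \emph{Proc.\ JELIA}, 2004.
\end{thebibliography}

\end{document}
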